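# Vague Priors on ReLU Networks: How Many Parameters Do We Pay For?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular parametric model, a prior of large scale $s$ costs $\log s$ per parameter in the KL term of a PAC-Bayes bound. We show that ReLU networks follow a different law once their rescaling symmetries are used. The coefficient of $\log s$ is the value $\kappa$ of a flow problem on the architecture, with capacities set by the tails of the prior. For a fully connected network without biases, $\kappa$ is the depth times the number of weights in the *smallest* layer. We compute exactly the worst-case cost of any error in the prior scales, expand the rescaled and lifted KL terms up to $o(1)$, and identify the limiting prior, which is usually not flat. For locally identifiable networks, no other lift improves the exponent, and $\kappa$ also governs the prior probability of fitting the data.

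## 1 Introduction

PAC-Bayes bounds control generalization through the divergence between a posterior $Q$ and a prior $P$, and they can be non-vacuous for neural networks [2]. Rouchouse, Gonon, Gribonval and Guedj [1] showed how to shrink this divergence with the rescaling symmetries of ReLU networks. Their work gives a chain of valid complexity terms,
$$K_{\rm fun}\le K_{\rm lift}\le K_{\rm det}\le K_{\rm w}.\tag{1}$$
From right to left, these are the KL in weight space, its minimum over deterministic rescalings, the KL after the path+sign lift, and the KL between the laws of the realized functions.

In their experiments $K_{\rm det}$ is about four times smaller than $K_{\rm w}$. On MNIST they use a prior of standard deviation $1$ and a posterior of standard deviation $0.03$. Such a wide prior is classically expensive: each parameter pays the logarithm of the prior scale [3, 4]. We ask **how many parameters still pay once the symmetries are removed**. With $m$ weights and $h$ hidden neurons, the natural guess is $m-h$, the dimension of the quotient. This guess can be too large by an arbitrary factor, and it can also be too small.

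**A motivating example.** Take $f_w(x)=a\,\mathrm{ReLU}(\langle u,x\rangle)$ with $u\in\mathbb R^d$ and $d\ge2$. Draw each weight from the density $p(\cdot/s)/s$, with $p$ even. The function depends on the sign of $a$ and on $v=|a|u$. For each sign, $v$ has density
$$s^{-2}\int_0^\infty p\Big(\frac1{ts^2}\Big)\,t^{d-2}\prod_{i=1}^d p(tv_i)\,dt .$$
As $s\to\infty$, this behaves like a constant times $s^{-2}\|v\|_2^{1-d}$ for Gaussian $p$, and like a constant times $s^{-2}\|v\|_1^{1-d}$ for Laplace $p$. So a $d$-dimensional model pays for two parameters, and its infinitely vague prior still depends on the shape of $p$.

For a general network, the number two becomes the value $\kappa$ of a flow problem (Section 2.3). We study its role through three questions.

**Q1 — Sensitivity (Section 3).** *What does a wrongly scaled prior cost?* The worst-case increase of $K_{\rm det}$ and of $K_{\rm lift}$ equals the value of a flow problem, for every change of scales. In particular, the max-divergence between two lifted centered diagonal Gaussians is exactly computable.

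**Q2 — Comparison (Section 4).** *Which step of (1) produces the gain?* For a fixed posterior and $s\to\infty$,
$$K_{\rm w}=m\log s+O(1),\qquad K_{\rm det}=\kappa\log s+O(1),\qquad K_{\rm lift}=\kappa\log s-\theta\log\log s+O(1),$$
where $\theta\le h$ is another graph invariant. Under local identifiability, $K_{\rm fun}$ stays within $O(1)$ of $K_{\rm lift}$. Moreover, the prior probability of fitting a generic locally identifiable network to precision $\varepsilon$ is of order
$$\varepsilon^{m-h}\,s^{-\kappa}(\log s)^\theta .\tag{2}$$
In a regular model the exponents of $\varepsilon$ and $1/s$ would be equal.

**Q3 — Computation (Section 5).** *How large is $\kappa$?* We give closed forms for layered networks. A 784–300–300–10 network has $328{,}810$ parameters. It has $\kappa=96{,}010$ under a Gaussian prior, and $\kappa=9{,}310$ if the biases alone receive a Cauchy prior.

**Earlier work.** Moving scale between layers is a standard use of homogeneity [5]. The closest result we know is the layer-balance identity of Kobialka et al. [6] for Bayesian posteriors under Gaussian priors, which is a layerwise form of the conservation law obeyed by our flows. Recent papers split the KL into a quotient term and a fiber term [7, 8], or make Laplace approximations scale invariant [9]. To our knowledge, the growth of these complexities with the prior scale had not been determined. Expansions with a $\log$ and a $\log\log$ term are familiar from singular learning theory [10], where the sample size grows instead. Reading exponents from a linear program is the idea behind Newton polyhedra [11].

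**Outline.** Section 2 sets up priors, orbits and flows. Sections 3–5 answer the three questions. The longer proofs are in Appendices A–C.

## 2 Background

### 2.1 Networks and rescaling orbits

We consider a DAG–ReLU network with edge set $E$ and hidden neurons $H$, and put $m=|E|$ and $h=|H|$. Biases are edges from a constant input. Every hidden neuron lies on a path from an input to an output.

Merge all inputs and outputs into one vertex, the *root*. For $z\in\mathbb R^H$, extended by $0$ at the root, set $(Bz)_{u\to v}=z_v-z_u$. The map $B$ is injective. The rescaling by $z$ multiplies each $w_e$ by $e^{(Bz)_e}$ and preserves $f_w$.

All our distributions have densities, so we discard parameters with a zero coordinate and write $y_e=\log|w_e|$. Fix a spanning tree of the merged graph. Each $w$ has a unique rescaling $o(w)$ whose tree weights have modulus $1$. These representatives form a set $\mathcal O$ of dimension $m-h$.

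The path+sign lift $\psi$ of [1] records the signs of the weights and their products along input–output paths. It carries the same information as $o$ (see also [13]). Indeed, if $\psi(w)=\psi(w')$, the sum of $y'-y$ along a path from an input to $v$ depends only on $v$. Calling this sum $z_v$ gives $y'-y=Bz$.

We therefore identify $\psi$ with $o$ and define
$$K_{\rm w}=\mathrm{KL}(Q\|P),\qquad K_{\rm lift}=\mathrm{KL}(\psi_\sharp Q\|\psi_\sharp P),\qquad K_{\rm fun}=\mathrm{KL}(f_\sharp Q\|f_\sharp P).$$
The term $K_{\rm det}$ is the infimum of $K_{\rm w}$ over rescalings of $P$. By data processing, every rescaling-invariant lift has a KL between $K_{\rm fun}$ and $K_{\rm lift}$. The stochastic-rescaling infimum of [1] equals $K_{\rm lift}$, because $w\mapsto o(w)$ is itself a weight-dependent rescaling.

### 2.2 Priors and posteriors

Each edge has an even, continuous, positive density $p_e$ such that $t\mapsto\log p_e(e^t)$ is concave. We assume one of two tail behaviours:

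- $p_e(w)\sim\gamma_e|w|^{-1-\alpha_e}$ with $\gamma_e>0$ and $0<\alpha_e<\infty$, as for a Student law with $\alpha_e$ degrees of freedom;
- $p_e$ decays faster than every power, as for Gaussian and Laplace laws. We then set $\alpha_e=\infty$.

For $c\in\mathbb R^E$, the prior $P^c$ is the law of $(e^{c_e}\xi_e)_e$ with independent $\xi_e\sim p_e$. We write $P_s$ when all scales $e^{c_e}$ equal $s$.

A posterior is *regular* if it has a density with finite entropy, and if $\log|w_e|$ and $\log p_e(tw_e)$ are integrable for all $e$ and all $t>0$. For the priors just named, every nondegenerate Gaussian posterior is regular, whatever its mean and covariance.

### 2.3 Flows

A *flow* is a vector $\varphi\in\mathbb R^E$ with $B^\top\varphi=0$, so that inflow equals outflow at each hidden neuron. We give edge $e$ capacity $1$ forwards and $\alpha_e$ backwards. Put $\chi_e(b)=b_++\alpha_eb_-$, with $\infty\cdot0=0$. Linear programming duality gives, for $\Delta\in\mathbb R^E$,
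$$N(\Delta):=\sup_{\substack{B^\top\varphi=0\\ -\alpha_e\le\varphi_e\le1}}\langle\varphi,\Delta\rangle=\min_{z\in\mathbb R^H}\sum_e\chi_e\big(\Delta_e-(Bz)_e\big)\in[0,\infty].\tag{3}$$
We define
$$\kappa=N(\mathbf 1),\qquad \theta=\dim Z,$$
where $Z$ is the set of minimizers in (3) for $\Delta=\mathbf 1$. It is a bounded polytope, since $B$ is injective.

By the Goldman–Tucker theorem [12], a linear program with a finite optimum has a strictly complementary pair of solutions. Here this is a feasible flow $\varphi$ and a vector $a=\mathbf 1-Bz^\circ$ such that
$$E_+:=\{a_e>0\}=\{\varphi_e=1\},\qquad E_-:=\{a_e<0\}=\{\varphi_e=-\alpha_e\}.\tag{4}$$
We call such a pair a *certificate* and put $E_0=\{a_e=0\}$. Any certificate is optimal, because $\sum_e\chi_e(a_e)=\langle\varphi,a\rangle=\langle\varphi,\mathbf 1\rangle$.

By complementary slackness, $z\in Z$ exactly when $\mathbf 1-Bz$ is zero on $E_0$, nonnegative on $E_+$ and nonpositive on $E_-$. So $Z$ has affine hull $z^\circ+V$, where
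$$V=\{z:(Bz)_e=0\text{ for all }e\in E_0\}.$$
Thus $\theta$ counts the connected components that do not contain the root when only the edges of $E_0$ are kept.

## 3 Sensitivity: the exact cost of a wrongly scaled prior

Suppose that the prior scales are off by factors $e^{\Delta_e}$. We measure the damage by the largest possible increase of the complexity term.

**Theorem 1 (Worst-case cost).** *For all $c,\Delta\in\mathbb R^E$, and for both $K=K_{\rm det}$ and $K=K_{\rm lift}$,*
$$\sup_{Q\ \rm regular}\big[K(Q,P^{c+\Delta})-K(Q,P^c)\big]=N(\Delta).$$
*Moreover, $e^{N(\Delta)}$ is the smallest $M\in[1,\infty]$ such that $\psi_\sharp P^c\le M\,\psi_\sharp P^{c+\Delta}$ as measures. For $K=K_{\rm w}$, the supremum is $\sum_e\chi_e(\Delta_e)$.*

The proof is in Appendix A. The inequality between measures survives any further pushforward. Hence, for $K_{\rm det}$ and for every rescaling-invariant lift,
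$$K(Q,P_s)\le K(Q,P_\tau)+\kappa\log(s/\tau)\qquad(s\ge\tau).\tag{5}$$
Integrating a likelihood against it also shows that widening the prior from $\tau$ to $s$ divides the Bayesian evidence by at most $(s/\tau)^\kappa$. This holds for every data set and every likelihood that depends on $w$ through $f_w$.

## 4 Comparison: rescaling, lifting, and function space

### 4.1 Expansions for a fixed posterior

**Theorem 2 (Vague-prior expansions).** *There is a $\sigma$-finite measure $\Pi$ on the lifted space such that, for every regular $Q$, with prior $P_s$ and $s\to\infty$,*
$$\begin{aligned}
K_{\rm w}&=m\log s+C_{\rm w}(Q)+o(1),\\
K_{\rm det}&=\kappa\log s+C_{\rm det}(Q)+o(1),\\
K_{\rm lift}&=\kappa\log s-\theta\log\log s+\int\log\frac{d\psi_\sharp Q}{d\Pi}\,d\psi_\sharp Q+o(1).
\end{aligned}$$
*All three constant terms are finite. If $\theta=0$, then $\Pi$ is the image under $\psi$ of*
$$\prod_{e\in E_+}p_e(0)\,dw_e\ \prod_{e\in E_0}p_e(w_e)\,dw_e\ \prod_{e\in E_-}\gamma_e|w_e|^{-1-\alpha_e}\,dw_e .\tag{6}$$

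Appendix B gives the proof and the formula for $\Pi$ when $\theta>0$.

So every regular posterior attains the worst-case slope of Theorem 1 in the limit. Deterministic rescaling captures the whole leading-order gain of the lift. Its excess over $K_{\rm lift}$ stays bounded exactly when $\theta=0$.

Formula (6) explains the motivating example. The limiting prior is flat on the edges that the flow saturates forwards. The edges of $E_0$ keep their original prior at unit scale, however large $s$ is.

### 4.2 Other lifts and other posteriors

Could a lift that removes more redundancy lower the exponent? Fix a semialgebraic set $X$ of inputs, such as a finite sample, a cube or the whole space, and let $K_{\rm fun}$ refer to $f_w|_X$. Call $w$ *locally identifiable on $X$* if $o(w)$ is isolated in
$$\{o\in\mathcal O:f_o=f_w\text{ on }X\}.$$
We make no assumption about distant parameters with the same realization.

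**Theorem 3 (Optimality among lifts).** *Let $Q$ be regular, with a bounded density and a finite first moment. Let $q$ be the $Q$-probability of local identifiability on $X$. Then*
$$\liminf_{s\to\infty}\frac{K_{\rm fun}(Q,P_s)}{\log s}\ge q\kappa .$$
*If $q=1$, the KL of every rescaling-invariant lift, including $K_{\rm fun}$, is $\kappa\log s-\theta\log\log s+O(1)$.*

For one hidden layer with biases and linear outputs, on the whole input space, $q=1$ for every posterior with a density. Generically the neurons have distinct hyperplanes, which are the kinks of $f_w$, and the jumps of the Jacobian across them determine the path products.

At any depth, it suffices that the outputs at finitely many points of $X$ are smooth near $w$, with Jacobian of rank $m-h$. See [14, 15] for studies of such rank conditions. The condition is open, so $q\to1$ for Gaussian posteriors concentrating at such a point.

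The next result allows the posterior to depend on $s$.

**Theorem 4 (Probability of fitting the data).** *Let $X$ be finite. For Lebesgue-almost every $w^*$ that is locally identifiable on $X$, there are $\varepsilon_0,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\log s\ge1$, the event*
$$A_\varepsilon=\Big\{w:\max_{x\in X}\|f_w(x)-f_{w^*}(x)\|_\infty\le\varepsilon\Big\}$$
*satisfies*
$$C^{-1}\le\frac{P_s(A_\varepsilon)}{\varepsilon^{m-h}\,s^{-\kappa}(\log s)^\theta}\le C .$$
*For fixed $\varepsilon$, the lift of $P_s(\cdot\mid A_\varepsilon)$ converges in total variation to $\Pi(\cdot\mid A_\varepsilon)$ as $s\to\infty$.*

Both theorems are proved in Appendix C. Among posteriors carried by $A_\varepsilon$, the smallest KL is $-\log P_s(A_\varepsilon)$, in weight space or through any lift. Theorem 4 evaluates this minimum as
$$\kappa\log s-\theta\log\log s+(m-h)\log(1/\varepsilon)+O(1).$$

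**Scope.** Some identifiability is needed for these lower bounds. Without biases, a posterior carried by networks that vanish on $X$ has $K_{\rm fun}$ independent of $s$. The hypothesis of Theorem 4 generically requires at least $m-h$ scalar observations, so that theorem does not cover overparameterized samples. Theorems 1 and 2 have no such restriction. The $O(1)$ terms depend on the architecture, the prior shapes, and $Q$ or $w^*$.

## 5 Computation: the exponent of layered networks

Problem (3) is a minimum-cost circulation problem, so $\kappa$ is computable in polynomial time. We have $\kappa=m$ exactly when $\mathbf 1$ is a flow, that is, when every hidden neuron has equal in-degree and out-degree.

Consider a fully connected network with widths $n_0,\dots,n_L$, where $L\ge2$. Let $m_l=n_{l-1}n_l$ be the size of its $l$-th weight matrix.

**Proposition 5 (Closed forms).**

1. *Without biases, and for any tails, $\kappa=L\min_l m_l$. We have $\theta=0$ if the minimum is attained once, and $\theta=h$ if all $m_l$ are equal.*
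2. *With biases, suppose that all $\alpha_e=\infty$ and that $n_{l+1}\le n_{l-1}$ for $0<l<L$. Then $\theta=0$ and*
$$\kappa=m-m_1-h+m_L .$$
3. *With biases of tail index $\alpha<\infty$, put $F_l=m_L+\alpha\sum_{j=\max(l,2)}^{L-1}n_j$. If $F_l<m_l$ for all $l<L$, then $\theta=0$ and*
$$\kappa=Lm_L+n_L+\alpha\sum_{l=2}^{L-1}(l-1)n_l .$$

*Proof.* We give a certificate in each case. Then $\kappa=\sum_e\chi_e(a_e)$, and $\theta$ is read from $E_0$.

1. Put $\varphi_e=(\min_jm_j)/m_l$ on matrix $l$. If $r$ matrices have minimal size, put $a_e=L/r$ on them and $a_e=0$ elsewhere. These values sum to $L$ along every path, so $a=\mathbf 1-Bz^\circ$ for some $z^\circ$.

2. Take $z^\circ=\mathbf 1$. Then $a$ is $0$ on the first matrix and the hidden biases, $2$ on the last matrix, and $1$ elsewhere. Put $\varphi_e=1$ where $a_e>0$. Put $\varphi_e=n_2/(n_0+1)$ on all edges entering the first hidden layer, and $\varphi_e=n_{l+1}-n_{l-1}$ on the biases of hidden layer $l\ge2$.

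3. Take $z^\circ=l$ on hidden layer $l$. Spread the flow $F_l$ evenly over matrix $l$, for $1\le l\le L$. Put flow $0$ on the biases of the first hidden layer, $-\alpha$ on the other hidden biases, and $1$ on the output biases. ∎

For widths 784–300–300–10 this gives:

| Network and prior | $m$ | $m-h$ | $\kappa$ |
|---|---:|---:|---:|
| Gaussian weights and biases | 328,810 | 328,210 | 96,010 |
| Gaussian weights, Cauchy biases | 328,810 | 328,210 | 9,310 |
| Gaussian weights, no biases | 328,200 | 327,600 | 9,000 |

Rescaling tries to push the excess scale of the prior into the small output layer. This inflates the biases along the way, which light tails forbid. Heavy tails on the biases remove the obstruction.

**A consequence at finite scale.** Take a Gaussian prior and $Q=\mathcal N(\mu,\sigma^2I)$, and put $\tau^2=\sigma^2+\|\mu\|^2/m$. Then $K_{\rm w}(Q,P_\tau)=m\log(\tau/\sigma)$. By (5) and the Gaussian KL formula, for $s\ge\tau$,
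$$K_{\rm det}\le m\log\frac\tau\sigma+\kappa\log\frac s\tau,\qquad K_{\rm w}\ge m\log\frac\tau\sigma+m\log\frac s\tau-\frac m2 .$$
As an illustration, take $s=1$ and $\sigma=0.03$ as in [1], use the first row of the table, and suppose that $\tau=0.04$. Then $K_{\rm w}\ge3.0\,m$ and $K_{\rm det}\le1.23\,m$, whatever the network has learned. This is a calculation for an assumed architecture and weight norm, and we have not rerun the experiments of [1].

**Takeaway.** A wide prior and unequal layer sizes are enough to produce a large gain from rescaling.

## 6 Conclusion

Modulo rescaling, a ReLU network pays for a vague prior according to a flow through its architecture. The deterministic proxy of [1] attains this exponent. Lifting saves a further $\theta\log\log s$, and under local identifiability every other lift saves only a bounded amount more. The exact function-space exponent without local identifiability remains open, and it is at most $\kappa$.

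## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ and $\eta$ denote positive constants that may change from line to line. They never depend on $s$ or on integration variables.

**Logarithmic coordinates.** Put
$$U_e(t)=t-\log p_e(e^{-t}),\qquad U(b)=\sum_eU_e(b_e).$$
Each $U_e$ is convex, and $U_e(t)-t\to-\log p_e(0)$ as $t\to+\infty$. As $t\to-\infty$, we have $U_e(t)+\alpha_et\to-\log\gamma_e$ if $\alpha_e<\infty$, and $U_e(t)/|t|\to\infty$ otherwise. So the slopes of $U_e$ increase from $-\alpha_e$ to $1$. Consequently,
$$U_e(t+b)\le U_e(t)+\chi_e(b),\tag{7}$$
$$U_e(t)-\beta t\ge\eta|t|-C\qquad\text{for each fixed }\beta\in(-\alpha_e,1).\tag{8}$$

Under $P^c$, the pair $(\operatorname{sign}w,y)$ has density $e^{-U(c-y)}$. Equip $\mathcal O$ with counting measure on signs and Lebesgue measure on the non-tree coordinates of $y$. The tree rows of $B$ form a matrix of determinant $\pm1$. Hence $\psi_\sharp P^c$ has density $\rho(c-y)$, where
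$$\rho(b)=\int_{\mathbb R^H}e^{-U(b-Bz)}\,dz .$$
This function is invariant under $b\mapsto b+Bz$.

Let $\beta$ be a flow with $-\alpha_e<\beta_e<1$ for all $e$. By (8),
$$U(b-Bz)\ge\langle\beta,b\rangle+\eta\|b-Bz\|_1-C .$$
Keeping only the tree edges in the norm and integrating gives
$$\rho(b)\le C_\beta\,e^{-\langle\beta,b\rangle}.\tag{9}$$

Taking $\beta=0$ shows that $\rho$ is bounded. Also $-\log\rho(b)\le C+\max_{\|z\|\le1}U(b-Bz)$. So $\log\rho(c-y)$ is integrable under every regular $Q$. Since $0\le K_{\rm lift}\le K_{\rm w}<\infty$, there are finite entropies $S(Q)$ and $\bar S(Q)$, independent of $c$, such that
$$\begin{aligned}
K_{\rm det}(Q,P^c)&=-S(Q)+\inf_z\mathbb E_Q\,U(c-y-Bz),\\
K_{\rm lift}(Q,P^c)&=-\bar S(Q)-\mathbb E_Q\log\rho(c-y).
\end{aligned}\tag{10}$$

**Upper bound.** Suppose that $N(\Delta)<\infty$, and let $z^*$ attain the minimum in (3). By (7),
$$U(b+\Delta-Bz^*)\le U(b)+N(\Delta)\qquad\text{for all }b .$$
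This bounds the increase of $K_{\rm det}$ in (10). It also gives $\rho(b)\le e^{N(\Delta)}\rho(b+\Delta)$, which is the inequality between measures and bounds the increase of $K_{\rm lift}$.

**Lower bound.** Let $R$ be the supremum in the theorem. Multiplying the weights by fixed positive factors commutes with rescalings, preserves regularity, and translates $c$. So $R$ does not depend on $c$. Telescoping gives, for any regular $Q$ and any integer $j\ge1$,
$$K(Q,P^{j\Delta})\le K(Q,P^0)+jR .$$
On the other hand, (9) and (10) give
$$K(Q,P^{j\Delta})\ge K_{\rm lift}(Q,P^{j\Delta})\ge j\langle\beta,\Delta\rangle-C_{\beta,Q}.$$
Thus $R\ge\langle\beta,\Delta\rangle$. Every feasible flow $\varphi$ is a limit of such flows $\beta=t\varphi$ with $t\uparrow1$. Hence $R\ge N(\Delta)$.

Any constant $M$ in the inequality between measures satisfies $\log M\ge R$, so $e^{N(\Delta)}$ is optimal. The claim about $K_{\rm w}$ is the same argument with no variables $z$. ∎

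## Appendix B. Proof of Theorem 2

Fix a certificate $(\varphi,a)$, with $a=\mathbf 1-Bz^\circ$. For $T=\log s\ge1$, define the normalized density
$$\pi_T(y)=e^{\kappa T}\,T^{-\theta}\rho(T\mathbf 1-y).$$

**Lemma 6.** *As $T\to\infty$, $\pi_T$ converges pointwise to a positive finite function $\pi$. Uniformly in $T\ge1$,*
$$-C(1+\|y\|)-\sum_e\max_{|t|\le2}|U_e(t-y_e)|\ \le\ \log\pi_T(y)\ \le\ C(1+\|y\|).\tag{11}$$

*Proof.* **Step 1: tilt by the flow.** Put $W_e(t)=U_e(t)-\varphi_et$. Since $B^\top\varphi=0$ and $\langle\varphi,\mathbf 1\rangle=\kappa$,
$$U(T\mathbf 1-y-Bz)=\kappa T-\langle\varphi,y\rangle+\sum_eW_e\big(T-y_e-(Bz)_e\big).\tag{12}$$
For $e\in E_0$, (8) gives $W_e(t)\ge\eta|t|-C$.

For $e\notin E_0$, let $\omega_e$ be the sign of $a_e$. By (4), the function $t\mapsto W_e(\omega_et)$ is nonincreasing, is at least $\eta t_--C$, and has a finite limit $u_e$ at $+\infty$. Here $e^{-u_e}$ equals $p_e(0)$ on $E_+$ and $\gamma_e$ on $E_-$.

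**Step 2: separate the directions of $Z$.** Substitute $z=Tz^\circ+T\zeta+z'$, with $\zeta\in V$ and $z'\in V^\perp$. The Jacobian is $T^\theta$. With $b=y+Bz'$, we obtain
$$\pi_T(y)=e^{\langle\varphi,y\rangle}\int_{V^\perp}\exp\Big(-\sum_{e\in E_0}W_e(-b_e)\Big)\,I_T(b)\,dz',\tag{13}$$
where
$$I_T(b)=\int_V\exp\Big(-\sum_{e\notin E_0}W_e\big(T(a-B\zeta)_e-b_e\big)\Big)\,d\zeta .$$
An integral over a zero-dimensional space means evaluation at $0$.

**Step 3: the inner integral.** On $V$, put
$$g(\zeta)=\sum_{e\notin E_0}\big(\omega_e(a-B\zeta)_e\big)_- .$$
This function is convex and nonnegative, and its zero set is the compact set $Z-z^\circ$. Therefore $g(\zeta)\ge\eta\|\zeta\|-C$.

For $T\ge1$, the integrand of $I_T$ is at most $C\exp\big(-\eta(g(\zeta)-\|b\|_1)_+\big)$. It follows that $I_T(b)\le C(1+\|b\|)^\theta$.

The integrand tends to $0$ outside $Z-z^\circ$. In the relative interior of that set, every $\omega_e(a-B\zeta)_e$ is positive, and the integrand tends to $\prod_{e\notin E_0}e^{-u_e}$. Dominated convergence gives
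$$I_T(b)\longrightarrow I_\infty:=\operatorname{vol}_\theta(Z)\prod_{e\notin E_0}e^{-u_e}.$$

**Step 4: the outer integral.** The map $z'\mapsto(Bz')|_{E_0}$ is injective on $V^\perp$, so
$$\sum_{e\in E_0}W_e(-b_e)\ge\eta\|z'\|-C(1+\|y\|).$$
With Step 3, this gives the upper bound in (11). It also allows dominated convergence in (13). The limit $\pi$ is (13) with $I_T$ replaced by $I_\infty$.

For the lower bound, restrict the integrals to $\|z'\|\le1$ and $\zeta\in Z-z^\circ$. There $|(Bz')_e|\le2$, and monotonicity gives
$$W_e\big(T(a-B\zeta)_e-b_e\big)\le W_e(-b_e)\qquad(e\notin E_0).$$
This yields the lower bound in (11). ∎

**The lifted term.** Let $\Pi$ be the measure with density $\pi$ on $\mathcal O$. By (10),
$$K_{\rm lift}=\kappa T-\theta\log T-\bar S(Q)-\mathbb E_Q\log\pi_T(y).$$
Each $U_e$ is convex and bounded below, so regularity makes both bounds in (11) integrable. Dominated convergence gives the expansion.

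If $\theta=0$, then $V^\perp=\mathbb R^H$. Using $\langle\varphi,y\rangle=\langle\varphi,b\rangle$, the limit of (13) becomes
$$\pi(y)=\int_{\mathbb R^H}\ \prod_{E_+}p_e(0)e^{b_e}\prod_{E_0}e^{b_e}p_e(e^{b_e})\prod_{E_-}\gamma_ee^{-\alpha_eb_e}\,dz' .$$
This is the density of the image of (6).

**The deterministic term.** Combine (10) with (12) and shift $z$ by $Tz^\circ$:
$$K_{\rm det}-\kappa T=-S(Q)-\mathbb E_Q\langle\varphi,y\rangle+\inf_z\mathbb E_Q\sum_eW_e\big(Ta_e-y_e-(Bz)_e\big).$$
By Step 1, every summand is nonincreasing in $T$ and bounded below by a constant. So the infimum decreases to a finite limit. The same argument with no variables $z$, and with $\varphi=a=\mathbf 1$, treats $K_{\rm w}$. ∎

## Appendix C. Proofs of Theorems 3 and 4

Put $D=m-h$. The maps $o(\cdot)$ and $(w,x)\mapsto f_w(x)$ are semialgebraic. We use the following standard facts about semialgebraic sets and maps [16].

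- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set has finitely many isolated points. A subset of $\mathcal O$ of dimension less than $D$ has measure zero.
- **(S2)** The points over which a semialgebraic map has a fiber of dimension $k$ form a semialgebraic set. If this set has dimension $j$, its preimage has dimension $j+k$.
- **(S3)** $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$.
- **(S4)** A semialgebraic map on $\mathcal O$ is $C^1$ outside a closed set of dimension less than $D$. The points where its rank is less than $D$ have an image of dimension less than $D$.
- **(S5)** The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.

Write $o\sim o'$ if $f_o=f_{o'}$ on $X$, and let $\mathcal I$ be the set of points that are isolated in their class. By (S1), the relation and the set are semialgebraic.

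### C.1 Proof of Theorem 3

**Step 1: almost every point of $\mathcal I$ has a finite class.** Let
$$\Gamma=\{(o,o')\in\mathcal I\times\mathcal O:o\sim o'\}.$$
Each class has finitely many isolated points, so the projection of $\Gamma$ to $o'$ has finite fibers. Hence $\dim\Gamma\le D$. Applying (S2) to the other projection, the points of $\mathcal I$ with an infinite class form a set of dimension at most $D-1$.

**Step 2: a test function.** Define
$$Y(w)=\sup\{\|y(o')\|_\infty:o'\sim o(w)\}\in[0,\infty].$$
By Step 1, $Q(Y<\infty)\ge q$. The function $Y$ is Borel and constant on the fibers of $w\mapsto f_w|_X$, so it is a measurable function of $f_w|_X$.

Since $Y(w)\ge\|y(o(w))\|_\infty$, the upper bound in (11) gives, for a large enough constant $\lambda$,
$$\mathbb E_{P_s}e^{-\lambda Y}\le s^{-\kappa}T^\theta\int_{\mathcal O}e^{-\lambda\|y\|_\infty}\pi_T(y)\,dy\le Cs^{-\kappa}T^\theta .\tag{14}$$
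In particular, $P_s(Y\le R)\le Ce^{\lambda R}s^{-\kappa}T^\theta$. Data processing gives
$$K_{\rm fun}\ge Q(Y\le R)\log\frac1{P_s(Y\le R)}-\log2 .$$
Divide by $\log s$, let $s\to\infty$, and then let $R\to\infty$. This proves the first claim.

**Step 3: integrability when $q=1$.** The function $e^Y$ is semialgebraic on $\{Y<\infty\}$, because $e^{\|y(o)\|_\infty}=\max_e\max(|o_e|,|o_e|^{-1})$. This set has full $Q$-measure. By (S5), on this set
$$\sum_{j=0}^Jc_j(w)\,e^{jY(w)}=0$$
for polynomials $c_j$ with $c_J\not\equiv0$. Necessarily $J\ge1$, since the set is not null. Cauchy's bound on roots gives $e^Y\le1+\max_j|c_j/c_J|$ almost surely.

It therefore suffices to show that $\log|c|$ is $Q$-integrable for every nonzero polynomial $c$. Its positive part is integrable by the moment assumption. Suppose that $c$ has degree $k\ge1$. After a rotation, it is a constant multiple of a polynomial that is monic of degree $k$ in the first variable. On every line in that direction, $\{|c|\le t\}$ has length at most $Ct^{1/k}$. Since $Q$ has a bounded density,
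$$Q(|c|\le t)\le C/R+CR^{m-1}t^{1/k}\qquad\text{for all }R>0 .$$
Taking $R=t^{-1/(km)}$ gives $Q(|c|\le t)\le Ct^{1/(km)}$. So the negative part is integrable too, and $\mathbb E_QY<\infty$.

**Step 4: change of measure.** Apply the Donsker–Varadhan inequality to $-\lambda\min(Y,R)$ and let $R\to\infty$. With (14),
$$K_{\rm fun}\ge-\lambda\,\mathbb E_QY-\log\mathbb E_{P_s}e^{-\lambda Y}\ge\kappa T-\theta\log T-C .$$
Theorem 2 gives the matching upper bound on $K_{\rm lift}$, and the KL of every invariant lift lies between the two. ∎

### C.2 Proof of Theorem 4

The map $F(o)=(f_o(x))_{x\in X}$ is continuous and semialgebraic. We first exclude two small sets of its values.

**Step 1: values approached from infinity.** Consider the limits of $F(o_j)$ along sequences with $\|y(o_j)\|\to\infty$. They form the analogue of Jelonek's set of non-proper values [17].

The coordinates $o_e/(1+|o_e|)$ identify $\mathcal O$ with a bounded semialgebraic set. In these coordinates, each such limit is the projection of a point that lies in the closure of the graph of $F$ but not in the graph. By (S3), these limits lie in a semialgebraic set $\Sigma_1$ of dimension less than $D$.

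**Step 2: critical values.** Let $\Sigma_2$ be the image of the points near which $F$ is not a $C^1$ immersion. By (S2) and (S4), $\dim\Sigma_2<D$.

The map $F$ has finite fibers on $\mathcal I$. So $\mathcal I\cap F^{-1}(\Sigma_1\cup\Sigma_2)$ has dimension less than $D$, and its preimage in weight space is null. We may therefore assume that $F(o(w^*))\notin\Sigma_1\cup\Sigma_2$.

**Step 3: the volume of the fitting set.** View $A_\varepsilon$ as a subset of $\mathcal O$. Since $F(o(w^*))\notin\Sigma_1$, it is bounded in the coordinates $y$ for small $\varepsilon$, and hence compact.

The fiber $A_0$ is then compact and consists of immersion points, so it is finite. The map $F$ is bi-Lipschitz on a neighborhood of each of these points. By compactness, these neighborhoods cover $A_\varepsilon$ for small $\varepsilon$. Thus $A_\varepsilon$ has volume between $C^{-1}\varepsilon^D$ and $C\varepsilon^D$ for $\varepsilon\le\varepsilon_0$.

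**Step 4: its prior probability.** We have
$$P_s(A_\varepsilon)=s^{-\kappa}T^\theta\int_{A_\varepsilon}\pi_T(y)\,dy .$$
By (11), $\pi_T$ lies between two positive constants on the compact set $A_{\varepsilon_0}$, uniformly in $T\ge1$. This proves the estimate. Bounded convergence gives $\pi_T\to\pi$ in $L^1(A_\varepsilon)$, which proves convergence of the conditional laws in total variation. ∎
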